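\documentclass[12pt]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\mb}{\mathbf}

\begin{document}
\title{Probability flow bounds retrieval error in Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hillar and Tran showed that minimizing probability flow yields Hopfield
networks with robust exponential memory, and that $\binom{2k}{2}$ neurons can
recover all $\binom{2k}{k}$ cliques of size $k$ from any noise level below
$1/2$. Here, we deduce both results from one elementary inequality: in a
normalized network, the chance of failing to retrieve a pattern is at most its
probability flow times a constant depending only on the noise level. It is then
enough to write down one network with small flow, which is a noiseless
calculation. No minimizer is computed, no corrupted graph is analyzed, and no
threshold is tuned. The argument also covers asynchronous dynamics and gives
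flow minimizers that tolerate noise up to $1/2$, where the earlier guarantee was
$1/4$.
\end{abstract}

\maketitle

\textbf{Introduction}.
With outer-product learning, a Hopfield network \cite{hopfield} of $n$ neurons
holds on the order of $n/\ln n$ random patterns \cite{mceliece}. Structured
patterns allow far more. Hillar and Tran \cite{ht} identified neurons with the
edges of a complete graph and proved that a network minimizing
\textit{probability flow} \cite{mpf} stores all cliques of a given size as
noise-tolerant memories. Their proof solves for the minimizer in a symmetric
family of networks. It then uses Bernstein's inequality to control the row sums
of a random symmetric matrix, derives estimates for five extreme degree
statistics of a corrupted clique, and combines these to bound the input to each
type of edge. The minimizer is shown to tolerate noise below $1/4$, and a second
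network, tuned by hand, reaches $1/2$.

Related work has changed the patterns or the architecture. Fiete, Schwab, and
Tran \cite{fst} store repetition codes in disjoint majority blocks, Chaudhuri
and Fiete \cite{cf} use expanders with hidden neurons, and Hillar, Chan,
Taubman, and Rolnick \cite{hyper} pass to hypergraphs. Murray, Chan, Karhadkar,
and Hillar \cite{murray} treat the flow as an exponential loss and bound the
number of training samples needed to make all cliques fixed points.

In this letter, we prove the two main theorems of \cite{ht} together, by
observing that the probability flow is already a bound on the retrieval error.
The noiseless form of this statement, that small flow forces fixed points, is
due to Hillar, Sohl-Dickstein, and Koepsell \cite{hsk}. The normalization we
use, and the principle that large margins give large basins of attraction, go
back to Krauth and M\'ezard \cite{km} and to Kepler and Abbott \cite{ka}. The
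estimate itself is the standard exponential moment method \cite{hoeffding};
exponential losses are similarly averaged over input noise in \cite{mcf}. The
proof in the main text is complete and takes no result on citation.

\textbf{Background}.
A Hopfield network consists of a symmetric $n\times n$ matrix $\mb J$ with zero
diagonal and a vector $\theta\in\mathbb R^n$. A state $\mb x\in\{0,1\}^n$ has
\textit{energy} $E_{\mb x}=-\frac12\mb x^\top\mb J\mb x+\theta^\top\mb x$.
Updating neuron $e$ sets $x_e$ to $1$ if $(\mb J\mb x)_e>\theta_e$ and to $0$
otherwise, and a \textit{memory} is a state that no update changes. A
\textit{parallel update} treats all neurons at once. A \textit{sweep} treats
them one at a time, in a uniformly random order that is independent of the
initial state. Our results hold for both dynamics; for sweeps, probabilities
include the choice of order.

The \textit{$p$-corruption} of a state flips its bits independently with
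probability $p$. For a set $X$ of memories, let $\alpha(X,\epsilon)$ be the
supremum of those $p\le 1/2$ such that, at all noise levels up to $p$, each
$\mb x\in X$ is recovered with probability at least $1-\epsilon$. A sequence of
networks with memory sets $X_k$ has \textit{robustness index}
$\lim_{\epsilon\to0^+}\liminf_{k\to\infty}\alpha(X_k,\epsilon)$. The value
$1/2$ is best possible, as a $\frac12$-corruption carries no information about
the original.

The \textit{probability flow} of $X$ is the average over $\mb x\in X$ of
\[
F(\mb x)=\sum_{\mb x'}\exp\Big(\frac{E_{\mb x}-E_{\mb x'}}{2}\Big),
\]
where $\mb x'$ runs over the $n$ states one flip away from $\mb x$. Updates
never raise the energy, so $\mb x$ is a memory whenever $F(\mb x)<1$.

Rescaling $(\mb J,\theta)$ changes the flow without changing the dynamics, so a
scale must be fixed before minimizing. Call a network \textit{normalized} if,
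for all $e$,
\[
\sum_f J_{ef}^2\le 1\qquad\text{and}\qquad \theta_e=\frac12\sum_f J_{ef}.
\]
In terms of the spins $\sigma_e=2x_e-1$, such a network has
$(\mb J\mb x)_e-\theta_e=\frac12(\mb J\sigma)_e$. Each neuron thus follows the
sign of $(\mb J\sigma)_e$, and flipping bit $e$ changes the energy by $m_e/2$,
where $m_e=\sigma_e(\mb J\sigma)_e$ is the \textit{margin} at $e$. Hence
\begin{equation}\label{flow}
F(\mb x)=\sum_e \exp(-m_e/4).
\end{equation}

\textbf{Results}.
Noise enters the proof only through the following inequality, which is valid
for any pattern.

\textbf{Lemma 1}. \textit{Let $p<1/2$ and $\rho=1-2p$. In a normalized network,
one parallel update or one sweep sends the $p$-corruption of a state $\mb x$ to
$\mb x$, except with probability at most}
\[
\exp\Big(\frac{1}{32\rho^2}\Big)\,F(\mb x).
\]

\textit{Proof}:
A random sign $\eta$ with mean $r$ satisfies
$\mathbb E\exp(s\eta)\le\exp(rs+s^2/2)$ for all real $s$. Indeed, the logarithm
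$\varphi(s)=\ln(\cosh s+r\sinh s)$ of the left side has $\varphi(0)=0$,
$\varphi'(0)=r$, and $\varphi''=1-(\varphi')^2\le1$.

Fix a neuron $e$ and put $c_f=\sigma_eJ_{ef}\sigma_f$, so that $\sum_f c_f=m_e$
and $\sum_f c_f^2\le1$. Suppose $e$ sees the spins $\eta_f\sigma_f$ ($f\ne e$),
where the $\eta_f$ are independent signs with mean $r>0$. It \textit{errs}, that
is, takes a value other than $x_e$, only if $\sum_f c_f\eta_f\le0$. By Markov's
inequality,
\begin{equation}\label{key}
\mathbb P\Big(\sum_f c_f\eta_f\le0\Big)
\le\prod_f\mathbb E\exp\Big(-\frac{c_f\eta_f}{4r}\Big)
\le\exp\Big(\frac1{32r^2}-\frac{m_e}{4}\Big).
\end{equation}
For a parallel update, take $r=\rho$, sum over $e$, and compare with
(\ref{flow}).

For a sweep, generate the order from independent uniform times $t_e\in[0,1]$.
Let $\mb x^{(e)}$ be the corrupted state with all neurons earlier than $e$ reset
to their values in $\mb x$. If $e$ is the first neuron to err, then it sees
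exactly $\mb x^{(e)}$. It therefore suffices to sum over $e$ the probability
that $e$ errs on $\mb x^{(e)}$. Given $t_e$, the other bits of $\mb x^{(e)}$ are
wrong independently with probability $p(1-t_e)$. So (\ref{key}) applies with
$r=1-2p(1-t_e)\ge\rho$ and gives the same bound. $\blacksquare$

Now let the $n=\binom{2k}{2}$ neurons be the edges of the complete graph on $2k$
vertices, and let $X_k$ consist of the edge sets of its $\binom{2k}{k}$ cliques
of size $k$. We need just one normalized network with small flow on $X_k$. Let
$\mb A$ be the $0/1$ matrix recording which pairs of edges share exactly one
vertex, and add a weak uniform inhibition:
\[
W_{ef}=A_{ef}-\frac1k\quad(e\ne f),\qquad W_{ee}=0.
\]
(These weights belong to the symmetric family introduced in \cite{ht}.) Each row
of $\mb W$ has $4k-4$ entries $1-1/k$ and fewer than $2k^2$ entries $-1/k$, so
its squared length is less than $4k$. Thus $\mb J=\mb W/(2\sqrt k)$ defines a
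normalized network.

For a clique $\mb x\in X_k$, we have $\sum_f\sigma_f=2\binom k2-n=-k^2$, and so
\[
(\mb W\sigma)_e=2(\mb A\mb x)_e-(4k-4)+k+\frac{\sigma_e}{k}.
\]
Here $(\mb A\mb x)_e=2k-4$ if $e$ lies in the clique, and
$(\mb A\mb x)_e\le k-1$ if it does not. In both cases
$\sigma_e(\mb W\sigma)_e\ge k-4$. By (\ref{flow}), every clique has
\begin{equation}\label{witness}
F(\mb x)\le\delta_k:=n\exp\Big(-\frac{k-4}{8\sqrt k}\Big),
\end{equation}
and $\delta_k\to0$ as $k\to\infty$.

Any minimizer does at least as well. The normalized networks form a compact
convex set, so the flow of $X_k$ attains a minimum there, of value at most
$\delta_k$. All minimizers give a clique the same margins, since otherwise
strict convexity of the exponential would make the midpoint of two of them
better. Relabeling the vertices takes minimizers to minimizers, and it can take
any clique to any other. At a minimizer, therefore, $F$ is constant on $X_k$,
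and (\ref{witness}) holds for each clique. Lemma 1 now gives a quantitative form
of the first theorem of \cite{ht}.

\textbf{Theorem 1}. \textit{Let $k$ be large enough that $\delta_k<1$. Any
network minimizing the probability flow of $X_k$ among normalized networks has
all $k$-cliques as memories. For every $p<1/2$, it recovers each of them from
its $p$-corruption in one parallel update or one sweep, except with probability
at most $\delta_k\exp\big(\frac{1}{32(1-2p)^2}\big)$.}

This bound increases with $p$ and tends to zero for each fixed $p<1/2$. Hence
$\alpha(X_k,\epsilon)\to1/2$ for every $\epsilon>0$, which is the second theorem
of \cite{ht}.

\textbf{Theorem 2}. \textit{The networks of Theorem 1, and likewise the explicit
networks $\mb W/(2\sqrt k)$, store $\binom{2k}{k}$ memories on
$n=\binom{2k}{2}$ neurons with robustness index $1/2$.}

Since $\sqrt{2n}=2k-\frac12+o(1)$, Stirling's formula shows that the number of
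memories is asymptotic to $2^{\sqrt{2n}+3/4}/(n^{1/4}\sqrt\pi)$. (The expression
printed in \cite{ht} is smaller by a factor $\sqrt2$.)

\textbf{Discussion}.
In \cite{ht}, learning and robustness are separate problems: the flow selects a
network, whose behavior on corrupted cliques must then be worked out. Lemma 1
removes the second problem. Independent noise multiplies the mean of every spin
by the same factor $\rho$, so in a normalized network it multiplies every mean
input $(\mb J\sigma)_e$ by $\rho$ as well. This is why one choice of weights
serves all $p<1/2$, and why only the edge counts of an uncorrupted clique are
needed. The same lemma gives index $1/2$ for any sequence of pattern sets on
which normalized networks have $\max_{\mb x}F(\mb x)\to0$.

If one keeps only the count and the index in Theorem 2, and gives up both the
cliques and the minimization of flow, then the block networks of \cite{fst}
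already provide a proof of a few lines. We do not claim to shorten that argument
for that weaker statement. Our simplification is of the full result, that
minimizing flow produces robust exponential memory.

Hillar and Tran fix the scale differently, minimizing over a single weight in a
sparsely connected network with a given threshold. So that nothing is lost by
our choice, the Supplementary Info derives their conclusions for sparse networks
from the same estimate (\ref{key}). It also treats prescribed update orders and
noise levels tending to $1/2$. None of it is used above.

\begin{thebibliography}{99}
\bibitem{hopfield} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554
(1982).
\bibitem{mceliece} R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S.
Venkatesh, IEEE Trans. Inf. Theory \textbf{33}, 461 (1987).
\bibitem{ht} C. Hillar and N. M. Tran, \textit{Robust exponential memory in
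Hopfield networks}, arXiv:1411.4625; J. Math. Neurosci. \textbf{8}, 1 (2018).
We refer to the arXiv version.
\bibitem{mpf} J. Sohl-Dickstein, P. B. Battaglino, and M. R. DeWeese, Phys. Rev.
Lett. \textbf{107}, 220601 (2011).
\bibitem{fst} I. Fiete, D. J. Schwab, and N. M. Tran, \textit{A binary Hopfield
network with $1/\log(n)$ information rate and applications to grid cell
decoding}, arXiv:1407.6029.
\bibitem{cf} R. Chaudhuri and I. Fiete, \textit{Bipartite expander Hopfield
networks as self-decoding high-capacity error correcting codes}, Adv. Neural
Inf. Process. Syst. \textbf{32} (2019).
\bibitem{hyper} C. Hillar, T. Chan, R. Taubman, and D. Rolnick, Entropy
\textbf{23}, 1494 (2021).
\bibitem{murray} M. Murray, T. Chan, K. Karhadkar, and C. J. Hillar,
\textit{Implicit bias and invariance: how Hopfield networks efficiently learn
graph orbits}, arXiv:2512.14338.
\bibitem{hsk} C. Hillar, J. Sohl-Dickstein, and K. Koepsell, \textit{Efficient
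and optimal binary Hopfield associative memory storage using minimum probability
flow}, arXiv:1204.2916.
\bibitem{km} W. Krauth and M. M\'ezard, J. Phys. A \textbf{20}, L745 (1987).
\bibitem{ka} T. B. Kepler and L. F. Abbott, J. Phys. France \textbf{49}, 1657
(1988).
\bibitem{hoeffding} W. Hoeffding, J. Amer. Statist. Assoc. \textbf{58}, 13
(1963).
\bibitem{mcf} L. van der Maaten, M. Chen, S. Tyree, and K. Weinberger,
\textit{Learning with marginalized corrupted features}, Proc. Mach. Learn. Res.
\textbf{28}(1), 410 (2013).
\end{thebibliography}

\newpage
\begin{center}
\textbf{Supplementary Info}
\end{center}

\section{Sparse networks}

The sparse networks of \cite{ht} live on the edges of a complete graph with
$v=2k$ or $v=2k-2$ vertices. They have weights $x\mb A$ and a constant threshold
$z$, with $x,z>0$, so an edge switches on when more than $T=z/x$ of its $2(v-2)$
neighbors are on. All $k$-cliques are memories when $k-1\le T<2k-4$.

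\textbf{Proposition 1}. \textit{Let $u=v-2-T\ge0$ and $\rho=1-2p>0$. One
parallel update or one sweep recovers a given $k$-clique from its
$p$-corruption, except with probability at most}
\[
\binom v2\exp\Big(\frac1{32\rho^2}
-\frac{\min\{u-2,\ k-3-u/\rho\}}{4\sqrt k}\Big).
\]

\textit{Proof}:
Rescale the network so that $\mb J=\mb A/(2\sqrt k)$, whose rows have length at
most $1$. Neuron $e$ now follows the sign of $(\mb J\sigma)_e+u/\sqrt k$. In the
proof of Lemma 1, this adds the constant $\sigma_eu/\sqrt k$ to
$\sum_f c_f\eta_f$, and so replaces $m_e$ in (\ref{key}) by
\[
m_e+\frac{\sigma_eu}{r\sqrt k}
=\frac{\sigma_e}{\sqrt k}\Big((\mb A\mb x)_e-(v-2)+\frac ur\Big).
\]
As $\rho\le r\le1$, this is at least $(u-2)/\sqrt k$ for edges of the clique and
at least $(k-3-u/\rho)/\sqrt k$ for all others. Sum over $e$ as before.
$\blacksquare$

Taking $v=2k$ and $u=k^{3/4}$ makes the bound tend to zero for every fixed
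$p<1/2$. Thus Theorem 2 also holds with only $4k-4$ connections per neuron.

For $v=2k-2$ and fixed $z>0$, the flow of the $k$-cliques is
\[
\binom k2\exp\Big(\frac{z-(2k-4)x}{2}\Big)
+k(k-2)\exp\Big(\frac{(k-1)x-z}{2}\Big)
+\binom{k-2}{2}\exp\Big(-\frac z2\Big).
\]
This is strictly convex in $x$, and its derivative vanishes when the first two
exponents agree. We obtain the minimizer $x=2z/(3k-5)$ of \cite{ht}, for which
$u=(k-3)/2$. The bound in Proposition 1 then tends to zero whenever $\rho>1/2$,
which is their range $p<1/4$.

\section{Prescribed update orders}

One may prefer to fix the order of a sweep in advance and take probabilities
over the noise alone. We do not claim that a single order serves every clique.
The count and index of Theorem 2 are nevertheless attained for every order by
the networks of \cite{fst}, as Lemma 1 also shows.

Split the $n=k(2k-1)$ neurons into $2k-1$ blocks of size $k$, and take the
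normalized network with weight $1/\sqrt k$ inside blocks and $0$ between them.
Each of the $2^{2k-1}\ge\binom{2k}{k}$ states that are constant on blocks has
$F(\mb x)=n\exp\big(-\frac{k-1}{4\sqrt k}\big)\to0$. For these states all $c_f$
are nonnegative, so correcting a bit can only increase the sums
$\sum_f c_f\eta_f$. The bound proved for a parallel update therefore holds for
sweeps in all orders at once.

\section{Noise levels tending to $1/2$}

The proof in \cite{ht} allows $p=\frac12-k^{\gamma-1/2}$ for fixed
$0<\gamma<1/2$. To cover this range, let $k>4$ and note that all margins of a
clique in the network $\mb W/(2\sqrt k)$ are at least
$\kappa=(k-4)/(2\sqrt k)$. Using the multiplier $r\kappa$ in place of $1/(4r)$
in (\ref{key}) gives the bound $\exp(-r^2\kappa^2/2)$ for each neuron. Retrieval
thus fails with probability at most
\[
n\exp\Big(-\frac{(1-2p)^2(k-4)^2}{8k}\Big),
\]
which tends to zero as long as $1-2p\ge5\sqrt{(\ln k)/k}$.

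\end{document}
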